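# Verifiable Local Differential Privacy without Oblivious Transfer: The Price of Drop-Outs in Any Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-knowledge proof can force a user to randomize a report correctly, but the user can still withhold a report it dislikes. Verity closes this gap by hiding the noise under homomorphic encryption. We determine, up to logarithmic factors, what is lost when such tools are replaced by interaction.

Consider unbiased estimation of a linear workload $W\subset\mathbb R^D$ under $\epsilon$-local differential privacy, $\epsilon\le1$. Reports must be distributed as if drop-outs were independent of the noise. Let $A_p$ be the least $\ell_p$ norm of the semi-axes of an ellipsoid containing $W$. With oblivious transfer (OT), the optimal variance is $\Theta(A_2^2/\epsilon^2)$. We show that one-way functions achieve $O(A_1^2/\epsilon^2)$, with any constant security error. Conversely, improving on this by more than a factor $O(\log^3 2D)$, with a small enough constant security error, implies infinitely-often semi-honest OT. The converse covers every finite mechanism and every number of rounds, both fixed as the security parameter grows. For histograms over $d$ values, the gap in variance is a factor $d$, up to logarithms.

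## 1 Introduction

In local differential privacy (LDP), each user randomizes its own data and the server rescales the result to remove the bias. The rescaling also magnifies anything a dishonest user does to its report [9]. Verifiable LDP answers this by making users prove that they randomized correctly. A user who sees the noise, however, can still leave whenever the outcome is unfavorable.

Bell-Clark, Gascón, Li, Raykova and Roy Chowdhury [6] analyzed this drop-out attack and set the goal that leaving should depend on the input alone. Their protocol, *Verity*, keeps the noise of randomized response encrypted, at a reported cost of about 24 minutes of user computation. Sun, Imola and He [24] obtain far cheaper protocols by tolerating the attack.

This leaves a basic question. Hiding the noise amounts to building a noisy channel, a task that is complete for secure computation [11]. Commitments and zero-knowledge arguments need only one-way functions. *Can the lighter tools remove drop-out attacks, given enough interaction, and at what cost in accuracy?* We answer this for every linear workload, up to a polylogarithmic factor in its dimension.

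**Security Model.** The server's view must be computationally $\epsilon$-LDP, with $\epsilon\le1$. A user holding $x$ may leave at any time. The server's output must then be $\eta$-close to a mixture of the honest report on $x$ and a fixed default distribution. Since this constrains the whole distribution, it protects any statistic later computed from the report.

## Our Contributions

A workload assigns a vector $w_x\in\mathbb R^D$ to each input. With OT, the optimal variance is governed by the $\ell_2$ norm of the semi-axes of an ellipsoid enclosing these vectors. We show that without OT it is governed by their $\ell_1$ norm.

**A Protocol from One-Way Functions.** For every workload and constant $\eta>0$, we give a protocol with variance $O(A_1^2/\epsilon^2)$ and $O(D+\eta^{-2})$ rounds (Theorem 3). The user sees all of the noise, in small increments.

**A Matching Lower Bound.** Suppose a mechanism has variance below $cA_1^2/(\epsilon^2\log^3 2D)$. Then any protocol for it with small enough $\eta$ implies infinitely-often OT (Theorem 9). The threshold on $\eta$ does not depend on the number of rounds, so further interaction does not help. The reduction places no restriction on the cryptography inside the protocol.

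For histograms, $A_2^2=\Theta(d)$ and $A_1^2=\Theta(d^2)$. The latter matches the variance of plain $d$-ary randomized response. Hence, for large $d$, every frequency oracle of optimal variance needs infinitely-often OT to resist drop-outs. Examples are RAPPOR and Hadamard Response.

**Input Substitution.** One could accept any drop-out attack whose effect can be explained by a change of input. For histograms, the variance without infinitely-often OT is then still $\Omega(d^{4/3}/\epsilon^2)$ (Theorem 10). We do not know the exact exponent in this model.

**Scope.** The mechanism, $\epsilon$, $\eta$ and the number of rounds are arbitrary, but do not grow with the security parameter. The OT we obtain is secure against uniform semi-honest adversaries for infinitely many security parameters. Accuracy is measured for unbiased estimators, and security is stated for one session.

## 2 Background

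### 2.1 Local Differential Privacy

A mechanism $R$ assigns to each $x$ in a finite set $X$ a distribution $R(x)$ on a finite set $Y$. It is $\epsilon$-LDP if $R(x)(y)\le e^\epsilon R(x')(y)$ for all $x,x',y$. We take $Y$ to be the common support.

Throughout, $0<\epsilon\le1$, so $e^\epsilon-1\le2\epsilon$. Distance between distributions is total variation. For a signed measure $\nu$ we write $\nu f=\sum_y\nu(y)f(y)$. Unmarked vector norms are Euclidean, and $\|L\|_p$ is the $\ell_p$ norm of the singular values of a matrix $L$.

### 2.2 Cryptographic Primitives

We write $\kappa$ for the security parameter and PPT for probabilistic polynomial time.

**Commitments and Arguments.** One-way functions give statistically binding commitments [22] and constant-round zero-knowledge arguments for NP [7]. For our constructions we assume security against non-uniform adversaries.

**Oblivious Transfer.** By *io-OT* we mean an OT protocol that is correct, and secure against uniform semi-honest PPT adversaries, along some infinite set of values of $\kappa$.

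In a *$\beta$-weak OT*, Alice outputs bits $a_0,a_1$, and Bob outputs a bit $c$ and a guess for $a_c$. The guess is wrong with probability at most $\beta$. For large $\kappa$, no PPT predictor has advantage above $\beta$ in guessing $c$ from Alice's view, or $a_{1-c}$ from Bob's.

**Theorem 1** (Wullschleger [26, Chs. 6–7]). *There is an absolute constant $\beta_0>0$ such that $\beta_0$-weak OT implies semi-honest OT.*

The predictors in [26] also learn whether Bob erred, which only changes $\beta_0$ by a constant factor. The reduction is uniform and works separately at each $\kappa$. A weak OT along an infinite set therefore gives io-OT.

## 3 Problem Overview

### 3.1 Problem Setting

A *workload* is a family $W=(w_x)_{x\in X}$ in $\mathbb R^D$. An estimator $g:Y\to\mathbb R^D$ is *unbiased* if $R(x)g=w_x$ for all $x$. Its *variance* is
$$\sigma^2=\max_x\ \mathbb E_{y\sim R(x)}\|g(y)-w_x\|^2 .$$
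Summing the estimates of $n$ honest users gives mean squared error at most $n\sigma^2$.

An ellipsoid is a set $c+M\mathbb B$, where $M\succeq0$ and $\mathbb B$ is the unit ball. Define
$$A_p(W)=\min\{\|M\|_p:\ W\subset c+M\mathbb B\text{ for some }c\}.$$

For a histogram, $w_x=e_x\in\mathbb R^d$ with $d\ge2$. The unit ball gives $A_1\le d$ and $A_2\le\sqrt d$. On the $(d-1)$-dimensional affine hull, a uniform input has covariance $I/d$, so an enclosing ellipsoid there has $\operatorname{tr}M^{-2}\le d$. Hölder's inequality now gives $A_1=\Theta(d)$ and $A_2=\Theta(\sqrt d)$. Likewise, the unit vectors $\{\pm D^{-1/2}\}^D$ have $A_1=D$ and $A_2=\sqrt D$.

The next bound is standard (cf. [13, 23]).

**Lemma 2.** *If $R$ is $\epsilon$-LDP, then $A_2(W)\le2\epsilon\sigma$, and $\|w_x-w_{x'}\|\le2\epsilon\sigma$ for all $x,x'$.*

*Proof.* Let $\Sigma$ be the covariance of $g$ under $R(x')$. For any vector $a$,
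$$\langle a,w_x-w_{x'}\rangle=\mathbb E_{y\sim R(x')}\Big[\Big(\tfrac{R(x)(y)}{R(x')(y)}-1\Big)\langle a,g(y)-w_{x'}\rangle\Big]\le2\epsilon\sqrt{a^\top\Sigma a}.$$
Thus $W\subset w_{x'}+2\epsilon\Sigma^{1/2}\mathbb B$, and $\operatorname{tr}\Sigma\le\sigma^2$. $\square$

### 3.2 Security Model

A *protocol for $R$* runs between a PPT user and a PPT server. It may begin with a setup of any polynomial length that does not use the input. Then come $r$ rounds, each a server message followed by a reply.

If the user sends only $t$ replies, the server outputs a value $y_t$. This lies in a fixed finite set containing $Y$ and a symbol $\bot\notin Y$. On input $x$, the honest output $y_r$ is negligibly close to $R(x)$.

The protocol is *$\epsilon$-private* if, for every PPT server strategy, PPT test of its view, and pair $x,x'$,
$$\Pr[\text{accept}\mid x]\le e^\epsilon\Pr[\text{accept}\mid x']+\mathrm{negl}(\kappa).$$
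This is the definition of [21]. It forces $R$ to be $\epsilon$-LDP. Our lower bounds use it only for the honest server strategy.

A *fail-stop* user follows the protocol, but may leave after computing a reply and before sending it.

- **Drop-out error $\eta$.** There is a distribution $Q$ such that every PPT fail-stop user holding $x$ yields an output within $\eta+\mathrm{negl}(\kappa)$ of a mixture of $R(x)$ and $Q$.
- **Substitution error $\eta$.** Every PPT user yields an output within $\eta+\mathrm{negl}(\kappa)$ of a mixture of $\bot$ and the distributions $R(x')$, $x'\in X$.

The first notion expresses the goal for drop-outs in [6, Sec. 3.2]. The default $Q$ may be $\bot$, a dummy report, or anything else. The second is the guarantee on outputs given by the ideal functionality of [6, Fig. 5], with the option to abstain added. Our lower bounds use only fail-stop users.

| Assumption | Guarantee | Any workload | Histogram |
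|---|---|---|---|
| OT | both notions | $\Theta(A_2^2/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |
| One-way functions | both notions | $O(A_1^2/\epsilon^2)$ | $O(d^2/\epsilon^2)$ |
| No io-OT | drop-out | $\Omega\big(A_1^2/(\epsilon^2\log^32D)\big)$ | $\Omega\big(d^2/(\epsilon^2\log^3d)\big)$ |
| No io-OT | substitution | – | $\Omega(d^{4/3}/\epsilon^2)$ |

Table 1: Variance per report. The last two rows hold for any fixed number of rounds, once $\eta$ is below a threshold depending only on the mechanism and its estimator.

## 4 The Walk Protocol: Without Oblivious Transfer

### 4.1 Technical Intuition

The user releases a random walk in $(-1,1)^D$ with a small drift determined by its input. The design has three requirements.

- *Small steps.* The user sees only one step ahead, so withholding that step has little effect.
- *Fixed direction.* The drift always points the same way. Leaving early can shorten the signal but cannot rotate it.
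- *Linear readout.* The law of the report is affine in the position of the walk. Any other feature of the path that the user selects for is then invisible in the report.

The last requirement causes the loss in accuracy, as the server reads out a single random coordinate.

### 4.2 Workflow

Take an ellipsoid attaining $A_1=A_1(W)>0$. In suitable coordinates, $w_x=c+Mu_x$ with $M=\operatorname{diag}(m_j)$, $\|u_x\|\le1$, and $u_x$ in the range of $M$. We may assume $c\in\operatorname{conv}W$: projecting $c$ onto this hull, in the norm of the ellipsoid, keeps all points inside. Fix an integer $k\ge\max\{4,D,\eta^{-2}\}$.

**The Walk.** Under a reference measure $\mathbb P_*$, let $\xi_1,\dots,\xi_k$ be independent and uniform in $\{\pm1\}^D$. Put $z_0=0$ and
$$z_t(j)=z_{t-1}(j)+\frac{(1-|z_{t-1}(j)|)\,\xi_t(j)}{\sqrt k},\qquad v_t(j)=\frac{u_x(j)}{1-|z_{t-1}(j)|}.$$
For each input $x$, define $h_0=0$ and
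$$h_t=h_{t-1}+I_t\,\langle v_t,\xi_t\rangle/\sqrt k .$$
Here $I_t=1$ if $|h_{s-1}|\le40$ and $\|v_s\|\le40$ for all $s\le t$, and $I_t=0$ otherwise. Let
$$p_x=\frac1k\sum_t\mathbb E_*I_t,\qquad \beta=\frac\epsilon{500},\qquad \ell_t(x)=1+\frac{\beta h_t}{p_x}.$$
On input $x$, the path has density $\ell_k(x)$ with respect to $\mathbb P_*$. Equivalently, step $t$ takes each value with probability $2^{-D}\ell_t(x)/\ell_{t-1}(x)$.

For the implementation we take $W$ and $\epsilon$ rational. All constants can then be chosen algebraic, and the steps sampled with negligible error.

**Commitment Phase.** The user commits to $x$.

**Release Phase.** For $t=1,\dots,k$:

1. The user commits to a random string, and the server replies with a fresh random string.
2. The user samples $\xi_t$ using the XOR of the two strings.
3. The user sends $\xi_t$ and argues in zero knowledge that it is consistent with the commitments.

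A missing message or a rejected argument ends the phase.

**Readout Phase.** Let $\theta$ be the number of accepted steps. The server picks $j$ with probability $m_j/A_1$ and a sign $s\in\{\pm1\}$ with mean $z_\theta(j)$. The report is $(j,s)$, and the estimator is
$$g(j,s)=c+A_1\,s\,e_j/\beta .$$

## 5 Security Analysis

**Theorem 3.** *Assume one-way functions exist. For every rational workload $W$, rational $\epsilon\le1$ and constant $\eta>0$, the walk protocol is $\epsilon$-private and has drop-out and substitution error at most $\eta$. It takes $O(D+\eta^{-2})$ rounds. Its estimator is unbiased, with variance $O(A_1(W)^2/\epsilon^2)$.*

*Proof.* **The density.** Each step multiplies $1\pm z(j)$ by a factor $1+\alpha\xi_t(j)$, where $\alpha$ is determined by the past and $|\alpha|\le k^{-1/2}\le1/2$. For such $\alpha$,
$$1\le\mathbb E_*(1+\alpha\xi)^{-2}=\frac{1+\alpha^2}{(1-\alpha^2)^2}\le1+5\alpha^2 .$$
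Hence
$$\sum_ju_x(j)^2\big[(1-z_t(j))^{-2}+(1+z_t(j))^{-2}\big]$$
is a submartingale with mean at most $2e^5<300$. It dominates $\|v_{t+1}\|^2$. It follows that the martingale $h$ has $\mathbb E_*h_k^2\le300$.

Doob's inequality, applied to both processes, gives $\mathbb P_*[I_k=0]\le600/1600$. So $p_x\ge1/2$. Each increment of $h$ is at most $40\sqrt{D/k}\le40$ in absolute value, so $|h_t|\le80$. Thus $\ell_t(x)$ is a martingale with mean one and $|\ell_t(x)-1|\le\epsilon/3$.

**Privacy.** Since $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$, the whole path is $\epsilon$-LDP. Replace the arguments by simulations, and then the commitments by commitments to zero. The sampling strings are now uniform and hidden, whatever the server sends. Its view is therefore indistinguishable from a post-processing of the path.

**Accuracy.** On input $x$,
$$\mathbb E_x[z_t-z_{t-1}\mid\text{past}]=\frac{\mathbb E_*[(z_t-z_{t-1})(\ell_t-\ell_{t-1})\mid\text{past}]}{\ell_{t-1}(x)}=\frac{\beta I_t}{k\,p_x\,\ell_{t-1}(x)}\;u_x.\tag{1}$$
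As $\mathbb E_x[I_t/\ell_{t-1}(x)]=\mathbb E_*I_t$, we get $\mathbb E_xz_k=\beta u_x$. So $\mathbb E_xg=c+Mu_x=w_x$, and the variance is at most $A_1^2/\beta^2$.

**Dishonest users.** Except with negligible probability, the commitments bind and every accepted step is correct. If no valid input is committed, no step is accepted. Otherwise condition on the committed $x$. The server's string is fresh, so each step has the prescribed law given everything before it. If the user leaves before a step is determined, sample that step independently from the same law.

Then $\theta'=\min\{\theta+1,k\}$ is a stopping time. The coefficients in (1) are nonnegative, so $\mathbb Ez_{\theta'}=q\beta u_x$ for some $q\in[0,1]$. Reading out $z_{\theta'}$ would give the law $qR(x)+(1-q)Q$, where $Q$ is the readout of $z=0$. Every coordinate of $z_\theta-z_{\theta'}$ is at most $k^{-1/2}$ in absolute value, so the true law is within $\eta$ of this one.

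Finally, $c\in\operatorname{conv}W$ makes $Q$ a mixture of the $R(x')$. This gives the bound on substitution error. $\square$

**Proposition 4.** *If OT exists, variance $O(A_2(W)^2/\epsilon^2)$ is achievable with negligible drop-out and substitution error.*

*Proof.* Use the ellipsoid attaining $A_2$. Sample $z_k$ by general secure computation [15], with output to the server only and $\bot$ on failure. The user's view is computationally independent of the noise. The estimator $c+Mz_k/\beta$ is unbiased with variance at most $A_2^2/\beta^2$. $\square$

*Note.* By (1), the *mean* of the full vector $z_\theta$ resists drop-outs even without OT. The lower bounds below concern the stronger guarantee on the distribution of the report.

## 6 Drop-Out Attacks

### 6.1 Technical Intuition

We first show that, without OT, the user knows whatever the server has learned about it. A protocol then behaves like a public process that the user may stop at any moment.

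Resisting drop-outs makes this process rigid. Information about $x$ must move the report in essentially one fixed direction along *each run*, and not just on average. Every run therefore supplies its own ellipsoid around a rescaled copy of the workload. The semi-axes of that ellipsoid are paid for by fluctuations in the conditional probabilities of the reports. These probabilities are nonnegative, which limits how much they can fluctuate.

### 6.2 What the Two Parties Know

Give each party an additional infinite private random tape. A *feature* of a view is a deterministic polynomial-time function of $1^\kappa$ and the view, with values in a fixed finite set. Randomized tests are features, since they can read unused parts of the tape.

An execution has countably many Boolean features. By compactness, there is an infinite set $\mathcal K$ along which their joint law converges on $\{0,1\}^{\mathbb N}$. Call the limit $\mathbb P$. To each view, associate the completed $\sigma$-algebra generated by its features. Two facts are immediate:

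- The law under $\mathbb P$ of finitely many features is the limit, along $\mathcal K$, of their real law.
- Features of a view are dense in $L^2$ of its $\sigma$-algebra, and the approximation can respect given upper and lower bounds.

**Lemma 5.** *Let $\mathcal A$ and $\mathcal B$ be the $\sigma$-algebras of the two views in a PPT two-party protocol. If io-OT does not exist, then $\mathcal A$ and $\mathcal B$ are conditionally independent given $\mathcal A\cap\mathcal B$.*

The proof is in App. A. Now fix a reference input $x_0$, and write $\mathbb P_x,\mathbb E_x$ for conditioning on the input $x$.

**Lemma 6.** *Assume io-OT does not exist, and fix an $\epsilon$-private protocol for $R$ with a fixed number of rounds. There is a filtration $(\mathcal F_s)_{0\le s\le T}$, with $\mathcal F_0$ trivial, such that:*

1. *The likelihood ratios $\ell_s(x)=\frac{d\mathbb P_x}{d\mathbb P_{x_0}}\big|_{\mathcal F_s}$ and the conditional laws $\pi_{x,s}=\mathbb P_x[y_r\in\cdot\mid\mathcal F_s]$ are continuous in $s$. Also $e^{-\epsilon}\le\ell_s(x)\le e^\epsilon$, $\pi_{x,0}=R(x)$, and $\pi_{x,T}$ does not depend on $x$.*

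2. *For each stopping time $\tau$ there is an $\mathcal F_\tau$-measurable distribution $\Delta_\tau$, the same for all inputs, with the following property. For every $x$ and $S\in\mathcal F_\tau$, the law*
$$R(x)-\mathbb E_x\big[1_S(\pi_{x,\tau}-\Delta_\tau)\big]\tag{2}$$
*can be approximated arbitrarily well, for large $\kappa\in\mathcal K$, by the output against a PPT fail-stop user holding $x$.*

*Proof.* Run the protocol on a uniform input. Let $\mathcal A_t$ belong to the user's view after the $t$-th server message. Let $\mathcal B_t$ belong to the server's view after $t$ replies. Each view includes all of its owner's randomness, so $y_t$ is $\mathcal B_t$-measurable.

Lemma 5 applies to the pairs $(\mathcal A_t,\mathcal B_{t-1})$ and $(\mathcal A_t,\mathcal B_t)$. Let $\mathcal G_0$ be trivial, and put
$$\mathcal G_{2t-1}=\mathcal A_t\cap\mathcal B_{t-1},\qquad\mathcal G_{2t}=\mathcal A_t\cap\mathcal B_t,\qquad T=2r .$$
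These $\sigma$-algebras increase. Let $\mu_i$ be the conditional law of $(x,y_r)$ given $\mathcal G_i$, regarded as a vector.

We interpolate using independent Brownian motions $B^i$, which we call noise. For $s\in[i,i+1)$, generate $\mathcal F_s$ by $\mathcal G_i$, the earlier noise, and the path
$$u\mu_{i+1}+B^i_u,\qquad 0\le u\le\frac{s-i}{i+1-s}.$$
Generate $\mathcal F_T$ by $\mathcal G_T$ and all the noise.

The conditional law of $(x,y_r)$ given $\mathcal F_s$ is $\mathbb E[\mu_{i+1}\mid\mathcal F_s]$. It is continuous by Bayes' formula. It tends to $\mu_{i+1}$ as $s\uparrow i+1$, because the full path determines $\mu_{i+1}$. Privacy passes from features to all events of $\mathcal B_r$, which bounds $\ell$. Lemma 5 makes $x$ and $y_r$ independent given $\mathcal G_T$. This proves part 1.

For part 2, set $y^\tau=y_{t-1}$ when $\tau\in[2t-2,2t)$, and $y^\tau=y_r$ when $\tau=T$. We claim that $y^\tau$ and $x$ are independent given $\mathcal F_\tau$. The case $\tau=T$ was just treated, and two cases remain.

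- On $\tau\in[2t-2,2t-1)$, $\mathcal F_\tau$ lies between $\mathcal G_{2t-2}$ and $\sigma(\mathcal B_{t-1},\text{noise})$. The latter determines $y_{t-1}$ and is independent of $x$ given the former. For $t=1$ this holds because the setup ignores $x$.
- On $\tau\in[2t-1,2t)$, $\mathcal F_\tau$ lies between $\mathcal G_{2t-1}$ and $\sigma(\mathcal A_t,\text{noise})$. The latter determines $x$ and is independent of $y_{t-1}$ given the former.

Let $\Delta_\tau$ be the law of $y^\tau$ given $\mathcal F_\tau$. Using $y^\tau$ on $S$ and $y_r$ elsewhere gives the law (2).

The event $S\cap\{2t-2\le\tau<2t\}$ is determined by $\mathcal A_t$ and the noise. Its probability $q_t$ over the noise is $\mathcal A_t$-measurable, and $\sum_tq_t\le1$. Approximate the $q_t$ by features with dyadic values and sum at most one. The user who leaves in round $t$ with these probabilities is PPT and fail-stop, and its output law approximates (2). $\square$

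### 6.3 Rigidity

From now on $\mathbb P$ and $\mathbb E$ refer to the input $x_0$. Write $\pi_s=\pi_{x_0,s}$ and $\pi=R(x_0)$. Then $\ell_s(x)$ and $\pi_s(y)$ are bounded continuous martingales. Using square brackets for quadratic variation and covariation, define a signed measure on $Y$ by
$$V^x_s(y)=[\ell(x),\pi_\cdot(y)]_s .$$
Since $\pi_{x,T}=\pi_T$,
$$\mathbb EV^x_T=\mathbb E[\ell_T(x)\pi_T]-\pi=R(x)-\pi.\tag{3}$$

**Lemma 7.** *In the setting of Lemma 6, suppose the drop-out error is $\eta\le1$, with default $Q$. If $|f|\le1$ and $R(x)f=\pi f=Qf$, then*
$$\mathbb E\sup_s|V^x_sf|=O(\eta^{1/4}),$$
*with an absolute constant.*

*Proof.* Apply (2) to the events on which $(\pi_{x,\tau}-\Delta_\tau)f$ is positive and negative. This gives $\mathbb E_x|(\pi_{x,\tau}-\Delta_\tau)f|\le4\eta$, and the same holds for $x_0$. The distribution $\Delta_\tau$ is common to both. So the process
$$C_s=\ell_s(x)\,(\pi_{x,s}-\pi_s)f$$
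satisfies $\mathbb E|C_\tau|\le16\eta$ at every stopping time.

Stopping when $|C|$ reaches $a$ gives $\mathbb P[\sup|C|\ge a]\le16\eta/a$. As $|C|\le6$, we obtain $\mathbb E\sup C^2=O(\eta)$.

The process $\ell_s(x)\,\pi_{x,s}f$ is a martingale. Hence $C_s=C_0+N_s-V^x_sf$ for a continuous square-integrable martingale $N$ with $N_0=0$. Since $C_T=0$, Itô's formula for $C^2$ gives
$$\mathbb E[N]_T\le2\,\mathbb E\int_0^TC_s\,d(V^x_sf).$$
The total variation of $V^xf$ is at most $\sqrt{[\ell(x)]_T[\pi_\cdot f]_T}$. Both martingales are bounded by constants, so this has $L^2$ norm $O(1)$. Cauchy–Schwarz gives $\mathbb E[N]_T=O(\sqrt\eta)$, and Doob's inequality finishes the proof. $\square$

## 7 Accuracy Analysis

Different runs may favor different inputs. The next lemma shows that this cannot reduce the average sum of the semi-axes. It is proved in App. B.

**Lemma 8.** *Let $(w_x)$ be a finite family in $\mathbb R^D$. Let $A^\circ$ be the least sum of semi-axes of an enclosing ellipsoid centered at the origin. There are weights $\omega_x\ge0$, supported on at most $D^2$ nonzero points, such that:*

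1. *$\sum\omega_x=A^\circ$ and $\sum\omega_x/\|w_x\|\le D$.*
2. *If $t_xw_x=L\lambda_x$ and $\|\lambda_x\|\le1$ on the support, then $\sum\omega_x|t_x|\le\|L\|_1$.*

**Without Input Substitution.** We can now prove the main lower bound.

**Theorem 9.** *There is an absolute $c>0$ with the following property. Let $\epsilon\le1$, and let $R$ be a finite mechanism with an unbiased estimator $g$ for $W\subset\mathbb R^D$ of variance*
$$\sigma^2<\frac{c\,A_1(W)^2}{\epsilon^2\log^3(2D)}.$$
*Then there is $\eta_0>0$, depending only on $R$ and $g$, such that any $\epsilon$-private protocol for $R$ with drop-out error at most $\eta_0$ and a fixed number of rounds implies io-OT.*

*Proof.* Assume there is no io-OT, and take such a protocol with error $\eta$ and default $Q$. Below, $o(1)$ denotes a quantity bounded by $\eta^{1/4}$ times a constant depending only on $R$ and $g$. By Lemma 2 we may assume $\sigma>0$.

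**Step 1: removing the default.** Let $\Pi$ be the orthogonal projection whose kernel is spanned by $\sum_{y\in Y}Q(y)(g(y)-w_{x_0})$. Put
$$g'=\Pi(g-w_{x_0}),\qquad w'_x=\Pi(w_x-w_{x_0}).$$
Then $\pi\|g'\|^2\le\sigma^2$. Let $A^\circ$ and $\omega$ come from Lemma 8 for the family $(w'_x)$. The projection removes at most one direction, in which each $w_x-w_{x_0}$ has length at most $2\epsilon\sigma$. So
$$A_1(W)\le\sqrt2\,(A^\circ+2\epsilon\sigma).\tag{4}$$

Let $E_x\subset\mathbb R^Y$ be spanned by $R(x)-\pi$ and the restriction of $\pi-Q$ to $Y$. For every $\nu\in E_x$, the vector $\nu g'$ is a multiple of $w'_x$.

Give $\mathbb R^Y$ the norm $\|\nu\|_g=\sum_y(\|g'(y)\|+\sigma)|\nu(y)|$. By Auerbach's lemma and Hahn–Banach, $E_x$ has a basis of at most two unit vectors $\nu_i$ with dual functionals $f_i$ satisfying $|f_i(y)|\le\|g'(y)\|+\sigma$. In particular $\pi f_i^2\le4\sigma^2$. Set
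$$\tilde V^x_s=\sum_i(V^x_sf_i)\,\nu_i\in E_x .$$
This is the image of $V^x_s$ under a projection of norm at most two. Apply Lemma 7 to an orthonormal basis of $E_x^\perp$, extended by zero outside $Y$. It gives
$$\mathbb E\sup_s\|V^x_s-\tilde V^x_s\|_g=o(1).\tag{5}$$

**Step 2: stopping.** Let $J=2\lceil\log_2(2D)\rceil$, $b=\epsilon\sqrt{8J}$ and $\Lambda=(2D)^4$. All stopping times are capped at $T$.

Let $\rho_x$ be the time at which $[\ell(x)]$ reaches $b^2$. Since $|\ell-1|\le2\epsilon$, the expected remaining quadratic variation at any stopping time is at most $4\epsilon^2$. Each further increase of $8\epsilon^2$ thus has conditional probability at most $1/2$. Therefore
$$\mathbb P[\rho_x<T]\le2^{-J}\le(2D)^{-2}.$$

Let $Z_s(y)=\pi_s(y)/\pi(y)$, a nonnegative martingale starting at one. Let $\tau_y$ be the time at which it reaches $\Lambda$. Then $\mathbb P[\tau_y<T]\le1/\Lambda$.

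For $a\ge1$, the process $Z(y)$ reaches $a$ with probability at most $1/a$, and its expected quadratic variation until then is at most $a$. So $\mathbb P\big[[Z(y)]_{\tau_y}>a^2\big]$ is at most $2/a$ for $1\le a\le\Lambda$, and at most $\Lambda/a^2$ for $a>\Lambda$. Integrating,
$$\mathbb E\sqrt{[Z(y)]_{\tau_y}}\le2+2\ln\Lambda.\tag{6}$$

**Step 3: one ellipsoid per run.** Stop each $\ell(x)$ at $\rho_x$ and each $Z(y)$ at $\tau_y$. On every path, their matrix of covariations is positive semidefinite. It is therefore the Gram matrix of vectors $\lambda_x,n_y$ with
$$\|\lambda_x\|\le b,\qquad\|n_y\|^2=[Z(y)]_{\tau_y},\qquad\pi(y)\langle n_y,\lambda_x\rangle=V^x_{\rho_x\wedge\tau_y}(y).$$
Define $L=\sum_y\pi(y)\,g'(y)\,n_y^\top$. By the triangle inequality and (6),
$$\mathbb E\|L\|_1\le\sigma\,(2+2\ln\Lambda).\tag{7}$$

For $x$ in the support of $\omega$, define the scalar $t_x$ by $t_xw'_x=\tilde V^x_{\rho_x}g'$. Let $\delta_x=t_xw'_x-L\lambda_x$. By (5),
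$$\mathbb E\|\delta_x\|\le\sum_{i,y}\|g'(y)\|\,|\nu_i(y)|\;\mathbb E\big|V^x_{\rho_x}f_i-V^x_{\rho_x\wedge\tau_y}f_i\big|+o(1).$$
The inner difference is at most $1_{\{\tau_y<T\}}\,b\sqrt{[\pi_\cdot f_i]_T}$ by the Kunita–Watanabe inequality. Its expectation is at most $2b\sigma/\sqrt\Lambda$. As $\|\nu_i\|_g=1$,
$$\mathbb E\|\delta_x\|\le b\sigma/D^2+o(1).\tag{8}$$

Append the vectors $\delta_x$ as columns to $bL$. The resulting matrix sends $(\lambda_x/b,\,e_x)$, a vector of norm at most $\sqrt2$, to $t_xw'_x$. Lemma 8 gives, on every path,
$$\sum_x\omega_x|t_x|\le\sqrt2\Big(b\|L\|_1+\sum_x\|\delta_x\|\Big).\tag{9}$$

**Step 4: averaging.** By (3), $\mathbb EV^x_Tg'=w'_x$. Moreover,
$$\big\|\mathbb E(V^x_T-V^x_{\rho_x})g'\big\|=\big\|\mathbb E\big[(\ell_T(x)-\ell_{\rho_x}(x))\,(\pi_T-\pi_{\rho_x})g'\big]\big\|\le2\epsilon\sigma\sqrt{\mathbb P[\rho_x<T]}\le\frac{\epsilon\sigma}D .$$
With (5), this gives $|\mathbb Et_x-1|\,\|w'_x\|\le\epsilon\sigma/D+o(1)$. Part 1 of Lemma 8 then yields
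$$\sum_x\omega_x\,\mathbb E|t_x|\ge A^\circ-\epsilon\sigma-o(1).$$

Take expectations in (9), and use (4), (7) and (8). We obtain
$$A_1(W)\le C\epsilon\sigma\log^{3/2}(2D)+o(1)$$
for an absolute $C$. With $c=1/(4C^2)$, the first term is below $A_1(W)/2$. This is a contradiction for small $\eta$. No constant depended on $Q$ or on the number of rounds. $\square$

**With Input Substitution.** The report may now move toward other inputs, so Lemma 7 no longer applies. For histograms we use the faces of the simplex instead.

**Theorem 10.** *There is an absolute $c>0$ with the following property. Let $\epsilon\le1$, and let $R$ be a finite mechanism with an unbiased histogram estimator $g$ on $d\ge2$ values, of variance $\sigma^2<c\,d^{4/3}/\epsilon^2$. Then there is $\eta_0>0$, depending only on $R$ and $g$, such that any $\epsilon$-private protocol for $R$ with substitution error at most $\eta_0$ and a fixed number of rounds implies io-OT.*

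*Proof.* Assume there is no io-OT. Lemma 2 gives $\epsilon\sigma\ge1/\sqrt2$. For small $c$ we may therefore assume $d\ge16$.

Projecting $g$ onto the affine hull of the $e_x$ keeps it unbiased and does not increase its variance. So assume $\sum_xg_x=1$ on $Y$, and set $g=0$ elsewhere.

By averaging and privacy, some coordinate of $g$ has second moment $O(\sigma^2/d)$ under every input. Take this coordinate as $x_0$, and put $s_x^2=\pi g_x^2$. Then $\sum_xs_x^2=O(\sigma^2)$ and $s_{x_0}^2=O(\sigma^2/d)$.

For a stopping time $\tau$, define $K(x,x')=(\pi_{x,\tau}-\Delta_\tau)g_{x'}$. The following three statements hold up to errors of expected size $o(1)$, in the sense used above.

- *On $Y$, $\pi_{x,\tau}-\Delta_\tau=\sum_{x'}K(x,x')R(x')$.* The function $1_{\{y\}}-\sum_{x'}R(x')(y)g_{x'}$ has mean zero under every permitted mixture. Apply (2) to it with both sign events.
- *$K(x,x')\le0$ for $x'\ne x$.* The function $g_{x'}$ has mean zero under $R(x)$ and nonnegative mean under every permitted mixture. Apply (2) with $S=\{K(x,x')>0\}$.
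- *Every row of $K$ has the same sum, $1-\Delta_\tau(Y)\ge0$.*

Bayes' rule gives $\pi_{x,\tau}(y)\in e^{\pm2\epsilon}\pi_\tau(y)$. So, for any $x''\ne x$, and up to the same errors,
$$\sum_{x'}|K(x,x')|\le2K(x,x)\le2(\pi_{x,\tau}-\pi_{x'',\tau})g_x\le O(\epsilon)\,\pi_\tau|g_x| .$$
The coefficients $K(x,x')-K(x_0,x')$ sum to zero, and $|R(x')(y)-\pi(y)|\le2\epsilon\pi(y)$. Hence, again up to these errors,
$$|\pi_{x,\tau}(y)-\pi_\tau(y)|\le O(\epsilon^2)\,\pi(y)\;\pi_\tau(|g_x|+|g_{x_0}|).\tag{10}$$

Let $\tau=\tau_y$ be the time at which $Z(y)$ reaches $\Lambda=1+\epsilon\sigma$, capped at $T$. The left side of (10) vanishes unless $\tau<T$, which has probability at most $1/\Lambda$. Using $R(x)(y)=\mathbb E[\ell_\tau(x)\pi_{x,\tau}(y)]$ and Cauchy–Schwarz,
$$R(x)(y)-\pi(y)=\pi(y)\,\mathbb E\big[(\ell_{\tau}(x)-1)Z_{\tau}(y)\big]\pm O\Big(\frac{\epsilon^2\pi(y)(s_x+s_{x_0})}{\sqrt\Lambda}\Big)+o(1).\tag{11}$$

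The matrix $\pi(gg^\top)$ has trace $O(\sigma^2)$. Let $P$ project onto the span of its $\lceil d/2\rceil$ lowest eigenvectors, whose eigenvalues are $O(\sigma^2/d)$. Multiply (11) by $(Pg(y))_x$ and sum over $x$ and $y$.

The left side becomes $\operatorname{tr}P-\langle\mathbf 1,Pe_{x_0}\rangle\ge d/2-\sqrt d\ge d/4$. Since $\mathbb EZ_\tau(y)^2\le\Lambda$, the first term on the right is at most
$$\sqrt\Lambda\Big(\sum_y\pi(y)\,\mathbb E\langle Pg(y),\ell_T-\mathbf 1\rangle^2\Big)^{1/2}=O(\sqrt\Lambda\,\epsilon\sigma).$$
The second is $O(\epsilon^2\sigma^2/\sqrt\Lambda)$ by Cauchy–Schwarz. Thus $d\le O((\epsilon\sigma)^{3/2})+o(1)$, a contradiction for small $c$ and $\eta$. $\square$

## 8 Related Work

**Verifiable LDP.** Ambainis et al. [2] enforce randomized response using OT, and Kato et al. [20] extend this to larger domains. Cheu et al. [9] bound manipulation when reports are not verified. Closest to our work are Verity [6], which removes selective drop-outs using encryption, and Sun et al. [24], who quantify their effect on specific histogram mechanisms. To our knowledge, no earlier lower bound for drop-outs covers all mechanisms and all cryptographic protocols with a fixed number of rounds.

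**Fairness.** Gradual release, and martingale attacks against it, come from the study of fair coin flipping [4, 10]. Allowing a small constant security error follows the partial fairness of Gordon and Katz [16]. The convex hull of output distributions also underlies Asharov's analysis of fairness [5].

**Necessity of OT.** Haitner et al. [18] prove a dichotomy for key agreement by choosing near-optimal efficient forecasters along an infinite set. Our limit space is a version of that idea. Haitner, Makriyannis and Omri [17] ask for an analogous dichotomy for OT, and Lemma 5 is the form we need. Earlier work derives OT, without the infinitely-often restriction, from accurate private computation of XOR and of inner products [19]. App. A uses Witsenhausen's passage to correlated Gaussians [25] and the erasure idea of Crépeau and Kilian [11]. Spectra of correlations also govern secure non-interactive reductions [1].

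**Geometry and Martingales.** The role of enclosing ellipsoids in private estimation is well known [13, 23], and the rate in Proposition 4 is that of the optimal randomizer for the Euclidean ball [12]. The interpolation in Lemma 6 is Eldan's stochastic localization [14]. Bound (6) is a form of Burkholder's weak-type inequality, and the weights in Lemma 8 are an analogue of John's decomposition.

## A Proof of Lemma 5

Let $P_A,P_B$ be the conditional expectations given $\mathcal A,\mathcal B$. The operator $H=P_AP_B$ on $L^2(\mathcal A)$ is self-adjoint, with spectrum in $[0,1]$.

Suppose the spectrum lies in $\{0,1\}$. Then, for $f\in L^2(\mathcal A)$,
$$\|P_Bf-P_AP_Bf\|^2=\langle f,(H-H^2)f\rangle=0 .$$
So $P_Bf=\mathbb E[f\mid\mathcal A\cap\mathcal B]$, which is the claimed conditional independence. It remains to build io-OT when the spectrum contains some $\rho^2$ with $0<\rho<1$.

**Step 1: a Gaussian pair.** Choose unit vectors $f_n$ with $(H-\rho^2)f_n\to0$. Their means tend to zero, because $H1=1$. The functions $g_n=P_Bf_n/\rho$ satisfy $\|g_n\|\to1$ and $P_Ag_n-\rho f_n\to0$.

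Approximate and normalize. For any $\delta>0$ we obtain features $f$ of Alice's view and $g$ of Bob's, with mean zero and variance one, such that
$$\|P_Bf-\rho g\|\le\delta,\qquad\|P_Ag-\rho f\|\le\delta .$$

Run $N$ independent executions, and let $F=N^{-1/2}\sum_if^{(i)}$ and $G=N^{-1/2}\sum_ig^{(i)}$. Under $\mathbb P^{\otimes N}$,
$$G=\rho F+N^{-1/2}\sum_i(P_Ag-\rho f)^{(i)}+N^{-1/2}\sum_i(g-P_Ag)^{(i)}.$$
The middle term has $L^2$ norm at most $\delta$, since its summands are independent and centered. Given $\mathcal A^{\otimes N}$, the last term has independent, bounded, centered summands. Its conditional variance converges to $1-\|P_Ag\|^2=1-\rho^2\pm O(\delta)$.

Fix $\zeta>0$. Take $\delta$ small and then $N$ large. By the Berry–Esseen theorem, the law of $G$ given $\mathcal A^{\otimes N}$ has expected Kolmogorov distance at most $\zeta$ from $\mathcal N(\rho F,1-\rho^2)$. The same holds with the parties exchanged, and both marginals are within $\zeta$ of $\mathcal N(0,1)$.

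**Step 2: weak OT in the limit.** One *attempt* generates two independent pairs $(F_0,G_0)$ and $(F_1,G_1)$. It has constant parameters $a>1$ and $w\le1$.

- Alice announces whether both $|F_i|$ lie in $[1,1+w]$.
- Bob announces whether there is an index $c$ with $|G_c|\ge a$ and $|G_{1-c}|\le1/a$.

If both say yes, the attempt succeeds. Alice outputs $a_i=\operatorname{sign}F_i$, and Bob outputs $c$ and $\operatorname{sign}G_c$.

First consider exact Gaussians. Given $G$ and $|F|$, the log-odds of $\operatorname{sign}F$ are $2\rho|F|G/(1-\rho^2)$. So for large $a$, conditioned on success, Bob is almost always right and $a_{1-c}$ is almost uniform given $(G_0,G_1)$.

The law of $|G|$ given $F$ depends only on $|F|$, and does so continuously. So for small $w$, conditioned on success, $c$ is almost uniform given $(F_0,F_1)$.

Fix $a$ and $w$ so that the error and both advantages are below $\beta_0/4$. The success probability is a constant $p>0$ depending only on $\rho$.

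Now return to $\mathbb P^{\otimes2N}$, and let $\mathsf S$ be the indicator of success. Consider the probabilities of success and of error, and the quantities
$$\mathbb E\big|\mathbb E[\mathsf S(-1)^c\mid\mathcal A^{\otimes2N}]\big|,\qquad\mathbb E\big|\mathbb E[\mathsf S\,a_{1-c}\mid\mathcal B^{\otimes2N}]\big| .$$
All the events involved are built from finitely many intervals. By Step 1, these four numbers converge to their Gaussian values as $\zeta\to0$. Fix $\zeta$ so that success has probability at least $p/2$, and the conditional error and advantages are below $\beta_0/2$.

**Step 3: efficient adversaries.** The number $N$ is now a constant, and $f,g$ take finitely many values. The attempt is therefore a PPT protocol with a finite decision table.

Let $\Psi$ be any function of the feature values in the $2N$ executions. Let $\mathsf D$ be a PPT test of Alice's views with values in $\{\pm1\}$. We claim that
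$$\limsup_{\kappa\in\mathcal K}\ \mathbb E_\kappa[\mathsf D\Psi]\le\mathbb E\big|\mathbb E[\Psi\mid\mathcal A^{\otimes2N}]\big|.\tag{12}$$

Expand $\Psi$ as a finite sum of products $\prod_i\phi_i\psi_i$, where $\phi_i$ is a feature of Alice's $i$-th view and $\psi_i$ is a feature of Bob's. Choose a feature $\psi_i'$ of Alice's view that is within $\delta'$ of $P_A\psi_i$ in $L^1$ and obeys the same bound as $\psi_i$.

Replace $\psi_i$ by $\psi_i'$, one index at a time. At index $i$, the other executions and the coins of $\mathsf D$ can be sampled from an unused part of Alice's $i$-th tape. The product of $\mathsf D$ and the remaining factors is then a bounded feature of her $i$-th view. Each replacement thus changes the limit by $O(\delta')$.

After all replacements, the limit is at most $\mathbb E|\Psi'|$, where $\Psi'$ is within $O(\delta')$ of $\mathbb E[\Psi\mid\mathcal A^{\otimes2N}]$ in $L^1$. Letting $\delta'\to0$ proves (12). The same argument applies to Bob.

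Finally, repeat attempts until the first success, up to a constant limit chosen so that all fail with probability at most $\beta_0/4$. In that case the parties output random bits. Failed attempts are independent of the successful one, and a predictor can sample them itself. By (12), this protocol is a $\beta_0$-weak OT along $\mathcal K$. Theorem 1 gives io-OT. $\square$

## B Proof of Lemma 8

We use three matrix inequalities [3, 8].

- (Hölder) $\|LU\|_{2/3}\le\|L\|_1\|U\|_2$.
- (Araki) $\operatorname{tr}(MB)\le\operatorname{tr}\,(M^{3/2}B^3M^{3/2})^{1/3}$ for $M,B\succeq0$.
- (Operator Jensen) $VB^{1/3}V^\top\preceq(VBV^\top)^{1/3}$ for $B\succeq0$ and $VV^\top=I$.

The case $A^\circ=0$ is trivial. Otherwise restrict to the span of the points. Writing $S=M^{-2}$, the number $A^\circ$ is the minimum of the convex function $\operatorname{tr}S^{-1/2}$ subject to $w_x^\top Sw_x\le1$.

The minimum is attained at some $S\succ0$. The optimality conditions give weights $\omega_x\ge0$, supported on tight constraints, with
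$$M^3=\sum_x\omega_xw_xw_x^\top.$$
By Carathéodory's theorem for cones, at most $D^2$ of the weights need be nonzero.

On the support, $u_x=M^{-1}w_x$ is a unit vector, and $\sum\omega_xu_xu_x^\top=M$. Taking traces gives $\sum\omega_x=A^\circ$. Also
$$1\le(u_x^\top Mu_x)(u_x^\top M^{-1}u_x)\le\|w_x\|\;u_x^\top M^{-1}u_x ,$$
so $\sum\omega_x/\|w_x\|\le\operatorname{tr}(M^{-1}M)\le D$. This proves part 1.

For part 2, absorb signs into the $\lambda_x$ so that $t_x\ge0$. Put $s=\sum\omega_xt_x$ and $\Theta=\operatorname{diag}(t_x)$. Let $V$ have columns $\sqrt{\omega_x}\,M^{-1/2}u_x$, and let $U$ have columns $\sqrt{\omega_xt_x}\,\lambda_x$. Then
$$VV^\top=I,\qquad\|U\|_2^2\le s,\qquad LU=M^{3/2}V\Theta^{3/2}.$$
Applying the Jensen, Araki and Hölder inequalities in turn,
$$s=\operatorname{tr}(MV\Theta V^\top)\le\operatorname{tr}\big(M(V\Theta^3V^\top)^{1/3}\big)\le\operatorname{tr}\big(M^{3/2}V\Theta^3V^\top M^{3/2}\big)^{1/3}=\|LU\|_{2/3}^{2/3}\le\|L\|_1^{2/3}s^{1/3}.$$
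Hence $s\le\|L\|_1$. $\square$
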